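# The Minimax Rate of Low-Rank Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank personalized federated learning (pFL) trains $n$ client models that together span at most $r$ dimensions. The existing convergence theorem for this formulation assumes global smoothness in the matrix factors, which only affine losses satisfy. We determine the optimal rate for general smooth nonconvex losses, up to factors polylogarithmic in $n$. With $T$ rounds, participation probability $p$ and $K$ local gradient evaluations, the rate is

$$\frac{L\Delta}{pT}+\sqrt{\frac{L\Delta}{pKT}\Big(\sigma_r^2+\frac rn\sigma^2\Big)}.$$

Here $L$ is the smoothness constant, $\Delta$ is the initial gap, $\sigma^2$ is the gradient variance, and $\sigma_r^2\le\sigma^2$ is the largest variance within an $r$-dimensional subspace. The upper bound needs no bounded factors, heterogeneity condition or higher noise moments, and it certifies stationarity for the rank-constrained problem itself. The lower bound holds for all randomized algorithms. It shows that one personal scalar per client can already rule out a linear speedup in $n$.

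## 1 Introduction

Federated learning (FL) lets clients train together without pooling their data. When their data distributions differ, each client needs its own model, and collaboration must rely on some relation among these models. Dadras, Stich & Yurtsever (2025) proposed that the models share a low-dimensional subspace. Given losses $f_i:\mathbb R^d\to\mathbb R$ and $\Theta=[\theta_1,\dots,\theta_n]$, their problem is

$$\min_{\Theta\in\mathcal M_r}F(\Theta):=\frac1n\sum_{i=1}^nf_i(\theta_i),\qquad \mathcal M_r:=\{\Theta\in\mathbb R^{d\times n}:\operatorname{rank}\Theta\le r\}.\tag{1}$$

Their method, pFL$^{\rm MF}$, takes gradient steps on $\psi(U,V):=F(UV^\top)$. Their Theorem 1 bounds the squared gradients of $\psi$ by $\mathcal O(1/\sqrt T)$, or by $\mathcal O(1/T)$ without noise. The bound improves neither with the number of clients nor with local work, and they leave the latter as an open question. Three examples indicate what a stronger theorem should provide.

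**Example 1 (Smoothness in the factors).** *That theorem assumes that $\nabla_U\psi$ is $L_U$-Lipschitz for all $V$. Take $V=te_ie_1^\top$, and compare $U=\theta e_1^\top/t$ with $U'=\theta'e_1^\top/t$. This gives*
$$\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le nL_U\|\theta-\theta'\|/t^2\quad\text{for all }t>0.$$
*Hence every $f_i$ is affine. If (1) is bounded below, every $f_i$ is constant.*

**Example 2 (Stationarity in the factors).** *The pair $(U,V)=(0,0)$ is stationary for $\psi$ whatever the losses are. A small factor gradient therefore does not certify stationarity for (1).*

**Example 3 (Isotropic noise).** *Suppose that the gradient noise has covariance $\sigma^2I/d$. A rank-$r$ matrix has about $r(n+d)$ degrees of freedom out of $nd$. One may therefore hope to replace $\sigma^2$ by $r\sigma^2/\min\{n,d\}$, without knowing the shared subspace.*

Our contributions address these points.

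- Section 3 gives a method for (1) whose singular value decompositions involve only matrices with at most $3r$ rows.
- Section 4 proves the rate in the abstract for arbitrary smooth losses and a stronger stationarity measure. The bound quantifies the gains from local work and from collaboration, including the gain anticipated in Example 3.
- Section 5 shows that every term is necessary. The dependence on $T,K,p,L,\Delta$ and the noise is optimal up to a factor polylogarithmic in $n$ alone.

## 2 Related Work

Methods with shared and personal variables were analyzed by Pillutla et al. (2022) and more sharply by Chen et al. (2023). Under full participation, the latter obtain a noise term with variance $\sigma_u^2/n+\sigma_v^2$ for a fixed split into shared and personal coordinates. This is the closest precursor of our effective variance. Both analyses need global smoothness in the shared variable, so Example 1 prevents their use for (1). Collins et al. (2021) and Thekumparampil et al. (2021) learn shared subspaces in linear regression models.

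The failure of global smoothness under factorization is well known in low-rank adaptation (Sun et al., 2024; Mu & Klabjan, 2026). For general smooth losses on one machine, Wang et al. (2026) obtain $\mathbb E\|\nabla\psi\|=\mathcal O(T^{-1/8})$ under bounded variance and $\mathcal O(T^{-1/4})$ without noise. For (1), these exponents follow from our analysis (Corollary 2). Andriianov et al. (2026) bound the tangent component of the gradient for a single-machine method.

Stationarity on $\mathcal M_r$ itself is studied by Levin et al. (2023), Olikier & Waldspurger (2024) and Olikier & Absil (2024), with exact gradients. Xu et al. (2019) give an $\mathcal O(\varepsilon^{-4})$ sample bound for stochastic proximal methods with nonconvex regularizers. Applied to (1), it requires all clients and an exact projection at each step, and it pays the full variance $\sigma^2$. Lower bounds are known for convex pFL (Hanzely et al., 2020; 2021) and for nonconvex FL with one common model (Patel et al., 2022). We know of no earlier characterization of the optimal rate for (1).

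We use several existing ideas. The stationarity measure is the proximal gap of Karimi et al. (2016), applied to a nonconvex set. Storing each client's last gradient follows Gu et al. (2021). Our robust mean adapts the median-distance rule (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). Approximate low-rank projections appear in Becker et al. (2013) and Hegde et al. (2016). The noise bound uses the trace-exponential method (Ahlswede & Winter, 2002; Tropp, 2015). The lower bound builds on chain functions (Carmon et al., 2020), Bernoulli masking (Arjevani et al., 2023), alternation between two clients (Arjevani & Shamir, 2015), and classical parity secret sharing.

## 3 Algorithm

Throughout, $1\le r<n$ and $r\le d$. In each round, each client participates independently with probability $p$, and a participant may evaluate $K$ stochastic gradients. The server keeps a table $M\in\mathbb R^{d\times n}$ whose $i$-th column is the latest report of client $i$.

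**Client reports.** Fix integers $b,h\ge1$ and put $m=\lceil(2h-1)b/K\rceil$. A *phase* is a sequence of rounds during which $\Theta$ stays fixed and participants sample gradients at their own $\theta_i$. At its $m$-th participation in a phase, a client forms $2h-1$ independent batch means of $b$ samples each. For each batch mean, it finds the smallest ball centered there that contains at least $h$ of the means. It reports the average of the $h$ means with the smallest radii. A client with fewer than $m$ participations in the phase sends nothing.

**Server step.** Let $\bar U,\bar V$ contain $r$ orthonormal left and right singular vectors of $\Theta$, including all those with nonzero singular value. Set $M^\perp=(I-\bar U\bar U^\top)M(I-\bar V\bar V^\top)$. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and let $\Pi$ be the orthogonal projector onto the column space of

$$\big[\ \bar U,\quad M\bar V,\quad (M^\perp M^{\perp\top})^\ell M^\perp\Omega\ \big],$$

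where $\ell=\mathcal O(\log n)$ is given by Lemma 6. With $[\cdot]_r$ denoting the truncated SVD, the update is

$$\Theta^+=\Big[\Theta-\frac1{2L}\Pi M\Big]_r.\tag{2}$$

The first two blocks contain the directions in which the two factors can move. The third lets the method replace a weak direction of $\Theta$ by a better one.

**Algorithm 1** Low-rank pFL with subspace steps

```
set H = ⌈10m/p⌉ and S = ⌊T/(2H)⌋
run a warm-up phase of ⌊T/2⌋ rounds at Θ^0 to fill the table M^0
if S = 0 or some client has not reported, return Θ^0
for s = 0, ..., S-1 do
    server:  compute Θ^{s+1} from (Θ^s, M^s) by (2)
    clients: run a phase of H rounds at Θ^{s+1}
    server:  overwrite the reported columns to obtain M^{s+1}
end for
return Θ^s for s drawn uniformly from {0, ..., S-1}
```

Each message is one vector in $\mathbb R^d$. In a basis for the range of $\Pi$, the SVD in (2) has at most $3r$ rows. A server step costs $\mathcal O(ndr\log n)$ operations, or $\mathcal O(pndr\log n)$ per round after amortization. This is within a logarithm of the aggregation cost of pFL$^{\rm MF}$.

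## 4 Convergence Guarantees

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letters $C,c$ denote positive absolute constants. Let $G(\Theta)=[\nabla f_1(\theta_1),\dots,\nabla f_n(\theta_n)]$.

**Assumption 1 (Smooth losses).** *Each $\nabla f_i$ is $L$-Lipschitz. The initial point $\Theta^0\in\mathcal M_r$ satisfies $F(\Theta^0)-F^\star\le\Delta$, where $F^\star=\inf_{\mathcal M_r}F$ and $L,\Delta>0$.*

**Assumption 2 (Stochastic gradients).** *Each query uses fresh randomness and returns an unbiased estimate of $\nabla f_i(\theta)$. Its covariance has trace at most $\sigma^2$, and its $r$ largest eigenvalues sum to at most $\sigma_r^2\le\sigma^2$.*

The choice $\sigma_r=\sigma$ is always valid, so Assumption 2 requires only bounded variance. For $\Theta\in\mathcal M_r$, define

$$\delta_\lambda(\Theta,A):=\max_{Z\in\mathcal M_r}\big\{2\lambda\langle A,\Theta-Z\rangle-\lambda^2\|\Theta-Z\|^2\big\},\qquad \mathcal G(\Theta):=\frac1n\delta_{32L}\big(\Theta,G(\Theta)\big).$$

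Without the rank constraint, $\mathcal G$ would equal $\frac1n\sum_i\|\nabla f_i(\theta_i)\|^2$. The descent lemma gives

$$0\le\mathcal G(\Theta)\le64L\big(F(\Theta)-F^\star\big).\tag{3}$$

If $\mathcal G(\Theta)=0$, then $\langle G(\Theta),Z-\Theta\rangle\ge-16L\|Z-\Theta\|^2$ for all $Z\in\mathcal M_r$. Thus the tangent cone contains no descent direction, even when $\operatorname{rank}\Theta<r$. This is Bouligand stationarity, and it excludes the false certificate of Example 2.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $pT\ge16\log n$. Set*

$$\nu^2=\max\Big\{\sigma_r^2,\frac rn\sigma^2\Big\},\qquad h=\Big\lceil\log\frac{e\sigma^2}{\nu^2}\Big\rceil,\qquad b=\Big\lceil\nu\sqrt{\frac{pKT}{L\Delta}}\Big\rceil,$$

*with $h=b=1$ if $\sigma=0$. Algorithm 1 uses at most $T$ rounds, and its output satisfies*

$$\mathbb E\,\mathcal G(\widehat\Theta)\le C\left[\Big(1+\frac hK\Big)\frac{L\Delta}{pT}+h\nu\sqrt{\frac{L\Delta}{pKT}}\right].$$

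Here $h\le\lceil\log(en/r)\rceil$ and $h\nu\le2\sigma$. The choice $\sigma_r=\sigma$ gives $h=1$. In Example 3, $\nu^2=r\sigma^2/\min\{n,d\}$.

**Corollary 2.** *Every factorization $\widehat\Theta=UV^\top$ with $r$ columns satisfies*

$$n\|\nabla_U\psi\|^2\le\|V\|_2^2\,\mathcal G(\widehat\Theta),\qquad n\|\nabla_V\psi\|^2\le\|U\|_2^2\,\mathcal G(\widehat\Theta).$$

*Thus the squared factor gradients, normalized by the scale of the factors, converge at rate $\mathcal O(1/\sqrt T)$, or $\mathcal O(1/T)$ if $\sigma=0$. Without normalization, balanced factors satisfy $\mathbb E\|\nabla\psi\|=\mathcal O(T^{-1/8})$, or $\mathcal O(T^{-1/4})$ if $\sigma=0$.*

## 5 Lower Bounds

We now allow any randomized algorithm, with unlimited memory and message size. Each participant sees the complete history of earlier rounds and then queries its own oracle at $K$ adaptively chosen points of $\mathbb R^d$. After $T$ rounds, the algorithm outputs any $\widehat\Theta\in\mathcal M_r$.

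**Theorem 3.** *Fix $n>r\ge1$, $K\ge1$, $pT\ge1$ and $L,\Delta>0$. Let $0<\sigma_r\le\sigma$ or $\sigma_r=\sigma=0$. There are $d$ and $\Theta^0$ such that every algorithm has an instance satisfying Assumptions 1 and 2 on which*

$$\mathbb E\,\mathcal G(\widehat\Theta)\ge c\min\left\{L\Delta,\ \frac{L\Delta}{pT}+\sqrt{\frac{r\sigma^2L\Delta}{npKT}}\right\}+\frac c{\log^4n}\min\left\{L\Delta,\ \sqrt{\frac{\sigma_r^2L\Delta}{pKT}}\right\}.$$

Combining this with Theorem 1, or with (3) when returning $\Theta^0$ is better, gives the optimal rate.

**Corollary 4.** *For $pT\ge16\log n$ and unrestricted dimension, the minimax value of $\mathbb E\,\mathcal G(\widehat\Theta)$ is*

$$\min\left\{L\Delta,\ \frac{L\Delta}{pT}+\nu\sqrt{\frac{L\Delta}{pKT}}\right\}$$

*up to a factor $\mathcal O(\log^5n)$. With exact gradients it is of order $L\Delta/(pT)$, with no logarithmic factor, for every $K$.*

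Up to logarithms, a small target $\mathbb E\,\mathcal G\le\varepsilon^2$ therefore takes $\frac{L\Delta}{p\varepsilon^2}\big(1+\frac{\nu^2}{K\varepsilon^2}\big)$ rounds. Local work reduces communication proportionally until $K\approx\nu^2/\varepsilon^2$, and no local update rule does better in the worst case.

For $r=1$, the clients share one vector and each owns one scalar. Nevertheless, if $\sigma_r=\sigma$, collaboration gives at most a polylogarithmic speedup. In the hard instance, each advance of the shared vector requires a short secret. Every client holds a bit of that secret as the parity of many noisy shares, and it decodes the bit by optimizing its scalar. Incomplete sets of shares reveal nothing, even when all clients pool them.

## 6 Conclusions

We determined the rate of convergence to stationarity for low-rank pFL with smooth losses and bounded variance, up to logarithms of $n$. The variance that matters is the part inside an $r$-dimensional subspace, plus an $r/n$ fraction of the total.

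Some limitations remain. Our guarantee is for Algorithm 1, which spends local work on batches and uses the problem parameters to choose them. It does not analyze the iterates of pFL$^{\rm MF}$. The server stores $nd$ numbers, and it would be useful to obtain the same bound with $\mathcal O(dr)$ memory. The lower bound uses high dimension and a prescribed initial point of large norm. The exact powers of $\log n$ remain open, and we have not evaluated the method experimentally.

## A Theoretical Results

### A.1 Compact Notation

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of $A$, and put $\|A\|_{(k)}^2=\sum_{j\le k}s_j(A)^2$. Given $\Theta\in\mathcal M_r$, let $P,Q$ be rank-$r$ orthogonal projectors with $P\Theta Q=\Theta$. In the server step they are $\bar U\bar U^\top$ and $\bar V\bar V^\top$. Write

$$A^\perp=(I-P)A(I-Q),\qquad A^\parallel=A-A^\perp,\qquad \delta_\lambda(A)=\delta_\lambda(\Theta,A).$$

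The *pattern* is the collection of all participation indicators. Lemmas 5–8 are in Section A.4.

### A.2 Convergence Analysis

Assume first that $S\ge1$, and condition on a successful warm-up. This event depends only on participation during the warm-up. Let $\bar G^s$ contain the exact gradients at the points where the columns of $M^s$ were sampled. Define

$$E^s=G(\Theta^s)-\bar G^s,\qquad \Xi^s=M^s-\bar G^s,\qquad W^s=\Theta^{s+1}-\Theta^s.$$

Since $\Theta^s$ is a candidate in (2), we have $\|W^s\|\le\|M^s\|/L$. By induction, all second moments below are finite.

**(A) The server step.** Put $\eta_s=\delta_{2L}(\Theta^s,\Pi M^s)$, and drop the index $s$. The maximum defining $\eta$ is attained at $\Theta^+$, and $\Pi W=W$. Therefore $\eta=-4L\langle M,W\rangle-4L^2\|W\|^2$. Smoothness gives

$$n\big(F(\Theta^+)-F(\Theta)\big)\le-\frac\eta{4L}-\frac L2\|W\|^2+\langle E-\Xi,W\rangle.$$

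As $\operatorname{rank}W\le2r$, the last term is at most $\frac2L(\|E\|^2+\|\Xi\|_{(2r)}^2)+\frac L4\|W\|^2$. Hence

$$\eta+L^2\|W\|^2\le4nL\big(F(\Theta)-F(\Theta^+)\big)+8\|E\|^2+8\|\Xi\|_{(2r)}^2.\tag{4}$$

Next we compare $\eta$ with $\mathcal G$. The range of $\Pi$ contains those of $P$ and $MQ$. Thus $(\Pi M)^\parallel=M^\parallel$ and $(\Pi M)^\perp=\Pi M^\perp$. Lemma 5(i) and (ii) give

$$\|M^\parallel\|^2\le2\eta,\qquad \delta_{4L}(\Pi M^\perp)\le2\eta+2\|M^\parallel\|^2\le6\eta.$$

By Lemma 6, with probability at least $1/2$ over $\Omega$, we have $\|M^\perp\|_{(k)}^2\le4\|\Pi M^\perp\|_{(k)}^2$ for all $k\le r$. On this event, Lemma 5(iii) gives $\delta_{8L}(M^\perp)\le4\delta_{4L}(\Pi M^\perp)\le24\eta$. Lemma 5(ii) then gives $\delta_{16L}(M)\le52\eta$.

Since $\eta\ge0$, it follows that $\delta_{16L}(M)\le104\,\mathbb E_\Omega\eta$. Applying Lemma 5 to $G=M+E-\Xi$ yields

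$$n\mathcal G(\Theta)\le208\,\mathbb E_\Omega\eta+4\|E\|^2+4\|\Xi\|_{(2r)}^2.\tag{5}$$

**(B) Noise in the table.** We claim that

$$\mathbb E\|\Xi^s\|_{(2r)}^2\le576\,hn\nu^2/b.\tag{6}$$

We may assume $\sigma>0$. Condition on the pattern, and consider one report given everything before its samples were drawn. Let $\zeta$ be its error. Let $\xi_1,\dots,\xi_{2h-1}$ be the independent batch errors, each with covariance $\Sigma/b$. By convexity, $\zeta\zeta^\top\preceq\frac1h\sum_j\xi_j\xi_j^\top$, so

$$\mathbb E\,\zeta\zeta^\top\preceq2\Sigma/b.$$

Let $\mu$ be the median of the $\|\xi_j\|$. At least $h$ batch means lie within $\mu$ of the gradient, and their radii are at most $2\mu$. Every selected mean therefore has radius at most $2\mu$, and its ball contains one of those $h$ means. Thus $\|\zeta\|\le3\mu$.

Put $R^2=144\sigma^2/b$. If $\|\zeta\|>R$, then at least $h$ indices satisfy $\|\xi_j\|^2\ge\mu^2>16\sigma^2/b$. Consequently,

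$$\|\zeta\|^2\mathbf 1_{\|\zeta\|>R}\le\frac9h\sum_j\|\xi_j\|^2\,\mathbf 1\{\text{at least $h-1$ indices $l\ne j$ have }\|\xi_l\|^2>16\sigma^2/b\}.$$

Each indicator is independent of $\xi_j$. Its mean is at most $\binom{2h-2}{h-1}16^{1-h}\le4^{1-h}\le\nu^2/\sigma^2$. The right side thus has mean at most $18\nu^2/b$.

Let $P_\Sigma$ project onto the top $r$ eigenvectors of $\Sigma$. Set $\zeta'=(I-P_\Sigma)\zeta\,\mathbf 1_{\|\zeta\|\le R}$. Then

$$\mathbb E\|\zeta-\zeta'\|^2\le\frac{20\nu^2}b,\qquad\|\zeta'\|\le R,\qquad\mathbb E\,\zeta'\zeta'^\top\preceq\frac{2\nu^2}{rb}I,\qquad\mathbb E\|\zeta'\|^2\le\frac{2\sigma^2}b.$$

List the $n$ reports in $M^s$ by phase, breaking ties by client index. These bounds hold for each report conditionally on its predecessors. Put $X_j=R^{-2}\sum_{i\le j}\zeta_i'\zeta_i'^\top$ and $u_j=\mathbb E\operatorname{tr}(e^{X_j}-I)$.

We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, and the bound $e^{vv^\top}\preceq I+2vv^\top$ for $\|v\|\le1$. With $\alpha=4\nu^2/(rbR^2)$, they give

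$$u_j\le(1+\alpha)u_{j-1}+\alpha\frac{r\sigma^2}{\nu^2},\qquad\text{so}\qquad u_n\le\frac{r\sigma^2}{\nu^2}(e^{n\alpha}-1).$$

Let $\Xi'$ have columns $\zeta_i'$. Apply Jensen's inequality first to the top $r$ eigenvalues of $X_n$, and then to the expectation:

$$\mathbb E\|\Xi'\|_{(r)}^2\le rR^2\log\Big(1+\frac{u_n}r\Big)\le rR^2\Big(n\alpha+\log\frac{\sigma^2}{\nu^2}\Big)\le\big(4+144(h-1)\big)\frac{n\nu^2}b.$$

Now (6) follows from $\|\Xi^s\|_{(2r)}^2\le2\|\Xi^s-\Xi'\|^2+4\|\Xi'\|_{(r)}^2$. The argument does not require unbiased reports.

**(C) Stale columns.** The Chernoff bound gives

$$\Pr\big(\operatorname{Bin}(t,p)<m\big)\le e^{-0.4pt}\qquad\text{when }pt\ge10m.\tag{7}$$

A client thus fails to report in a phase with probability at most $e^{-4}<1/34$, independently of the past. Its column of $E^{s+1}$ is zero if it reports. Otherwise it is the corresponding column of $E^s+G(\Theta^{s+1})-G(\Theta^s)$. Hence

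$$\mathbb E\|E^{s+1}\|^2\le\tfrac1{17}\big(\mathbb E\|E^s\|^2+L^2\mathbb E\|W^s\|^2\big).$$

Since $E^0=0$, summing gives $16\sum_{s<S}\mathbb E\|E^s\|^2\le L^2\sum_{s<S}\mathbb E\|W^s\|^2$.

**Proof of Theorem 1.** Sum (4), and use (6) and part (C):

$$\sum_{s<S}\mathbb E\Big[\eta_s+4\|E^s\|^2+\frac{L^2}4\|W^s\|^2\Big]\le4nL\Delta+\frac{CShn\nu^2}b.\tag{8}$$

Together with (5) and $1/S\le4H/T$, this gives

$$\mathbb E\,\mathcal G(\widehat\Theta)\le C\Big(\frac{L\Delta H}T+\frac{h\nu^2}b\Big).\tag{9}$$

By (7), the warm-up fails with probability at most $ne^{-pT/8}\le16/(pT)$. By (3), removing the conditioning adds at most $CL\Delta/(pT)$. If $S=0$, then $H/T>1/2$, and (9) follows directly from (3). Substituting $H\le11(1+2hb/K)/p$ and the value of $b$ proves the theorem. □

**Proof of Corollary 2.** We have $\nabla_U\psi=GV/n$ and $\nabla_V\psi=G^\top U/n$. Choose $P,Q$ with $PU=U$ and $QV=V$. Lemma 5(i) gives the two inequalities.

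Balanced factors have $\|U\|_2^2=\|V\|_2^2=\|\widehat\Theta\|_2$. By Cauchy–Schwarz,

$$(\mathbb E\|\nabla\psi\|)^2\le\tfrac2n\,\mathbb E\|\widehat\Theta\|\cdot\mathbb E\,\mathcal G(\widehat\Theta).$$

Since $S\le pKT/(20hb)$, the right side of (8) is at most $CnL\Delta$. Therefore $\mathbb E\|\widehat\Theta-\Theta^0\|^2\le CSn\Delta/L$. Finally, $S=\mathcal O(\sqrt T)$ if $\sigma>0$, and $S=\mathcal O(T)$ otherwise. Theorem 1 gives the stated exponents. □

### A.3 Lower Bound Analysis

We construct three families of instances, (a), (b) and (c), one for each term of Theorem 3. We work in normalized units and rescale at the end.

**(A) The instances.** Put $k=\lceil32\log n\rceil$. In this section, $m$ is a free positive integer, with $m=1$ in (a) and $m\ge k$ in (c). Set

$$N=\lceil16pT/m\rceil,\qquad q=\frac1{32Km}.$$

Choose an integer $D$ with $2(nKT+1)Ne^{-D/512}\le1/4$. If $\sigma>0$, also require $D\ge r\sigma^2/\sigma_r^2$.

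For a sign vector $z$ of length $t$, define its alignment with $x\in\mathbb R^t$ by

$$a(x;z)=\frac1t\sum_{l=1}^tz_l\tanh(\sqrt t\,x_l).$$

Its absolute value, gradient norm and Hessian spectral norm are at most $1$.

The variables are a scalar $y$ and a vector $x=(x_j,x_j')_{j\le N}$, with $x_j\in\mathbb R^D$ and $x_j'\in\mathbb R^k$. Draw independent uniform *keys* $z_j\in\{\pm1\}^D$ and $z_j'\in\{\pm1\}^k$. Write $a_j=a(x_j;z_j)$ and $a_j'=a(x_j';z_j')$.

Fix two smooth nondecreasing functions. The function $\Psi$ is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\Phi$ is $0$ on $(-\infty,1/8]$ and has $\Phi'\ge1$ on $[1/4,1/2]$. Put

$$\omega_0=1,\qquad\omega_j=\Psi(a_j),\qquad\gamma_j=\omega_{j-1}\prod_{l=j}^N(1-\omega_l).\tag{10}$$

Clients in a *hard group* share the keys and have losses

$$\bar f_i(x,y)=\frac{\|x\|^2+y^2}2-A_0\sum_{j=1}^N\Phi(a_j)+\sum_{j=1}^N\gamma_j\varphi_{ij}.$$

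The families differ in the *guides* $\varphi_{ij}$ and in their oracles. After each query is chosen, the oracle draws fresh independent Bernoulli$(q)$ masks $\beta_0,\beta_1,\dots$. It modifies the guides as described below and returns the gradient of the modified loss.

*Family (a).* The group is $\{1,2\}$. Set $\varphi_{ij}=-10a_j$ if $i\equiv j\pmod2$, and $\varphi_{ij}=0$ otherwise. The oracle is exact.

*Family (b).* The group is one client, and $\varphi_{ij}=-5a_j$. In the guides only, the oracle replaces each bit $z_{jl}$ by $z_{jl}\beta_l/q$.

*Family (c).* The group is divided into $k$ equal classes, and $l(i)$ denotes the class of client $i$. Given the keys, draw *shares* $w_{ij}\in\{0,1\}^k$ independently and uniformly subject to

$$(-1)^{\tau_{ij}}=z'_{j,l(i)},\qquad\tau_{ij}:=\sum_{t=1}^kw_{ijt}.$$

Let $\chi$ be smooth, with $\chi(y)=y$ for $|y|\le23k$, $0\le\chi'\le1$, $|\chi|\le Ck$ and $|\chi''|\le C$. Set

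$$\varphi_{ij}=-20\tau_{ij}\chi(y)-10\cos\Big(\frac{\pi y}{20}\Big)\tanh\big(\sqrt k\,x'_{j,l(i)}\big)-5\Psi(a_j')(1+a_j).\tag{11}$$

The oracle replaces $w_{ijt}$ by $w_{ijt}\beta_t/q$ and multiplies the last term by $\beta_0/q$.

The values, gradients and Hessians of the guides are bounded by $B$, where $B=C$ in (a) and (b), and $B=Ck^2$ in (c). Take $A_0=5+2B\sup\Psi'$. By Lemma 8, $\bar f_i$ is $\bar L$-smooth with $\bar L=CB\ge1$, and $\bar f_i(0)-\inf\bar f_i\le CBN$. Its gradient differs from $(x,y)$ by a uniformly bounded vector.

The oracle errors have the form $\sum_l(\beta_l/q-1)g_l$, with vectors $g_l$ independent of the masks. In particular, the oracles are unbiased.

- In (b), let $\alpha$ be a unit vector. The functions $\frac5D\sum_l\alpha_lz_{jl}\tanh(\sqrt D\,x_{jl})$ have values and gradients bounded by $5/\sqrt D$. Lemma 8 gives $\|\sum_l\alpha_lg_l\|\le C/\sqrt D$. The covariance therefore has rank at most $D$ and spectral norm at most $C/(qD)$.
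- In (c), there are $k+1$ vectors $g_l$, each of norm at most $Ck$ by Lemma 8. The covariance has trace at most $Ck^3/q$.

**(B) An unfinished chain has a large gradient.** Suppose that $a_N\le1/4$. We show that, for all choices of the $y_i$,

$$\big\|\operatorname{avg}_i\nabla_x\bar f_i(x,y_i)\big\|^2+\operatorname{avg}_i\big(\partial_y\bar f_i(x,y_i)\big)^2\ge\frac1{100},\tag{12}$$

where the averages are over the group. Let $j\ge1$ be the smallest index such that $a_l\le1/4$ for all $l\ge j$.

Suppose first that $j>1$ and $a_{j-1}\le1/2$. Then $\Phi'(a_{j-1})\ge1$. The guides are nonincreasing in $a_{j-1}$, and the derivative of $\sum_l\gamma_l\varphi_{il}$ in $\omega_{j-1}$ is at most $2B$ in absolute value. Thus the average gradient in $x_{j-1}$ is $x_{j-1}-\kappa\nabla a_{j-1}$ with $\kappa\ge5$. Lemma 7 gives (12).

Otherwise $\gamma_j=1$ and all other weights are zero. Every weight has zero gradient, because it takes an extreme value in $[0,1]$. In (a), in (b), and in (c) with $a_j'\ge1/2$, the average gradient in $x_j$ is $x_j-\kappa\nabla a_j$ with $\kappa\ge5$. Lemma 7 applies again.

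It remains to treat (c) with $a_j'<1/2$. Call a client *settled* if $|\partial_y\bar f_i|\le1$. We may assume that at most a $1/100$ fraction is unsettled, since otherwise (12) holds. A settled client satisfies

$$|y_i-20\tau_{ij}\chi'(y_i)|\le1+\pi/2<2.6.$$

This forces $|y_i|\le23k$, and hence $|y_i-20\tau_{ij}|<2.6$. It follows that $z'_{j,l(i)}\cos(\pi y_i/20)\ge0.9$.

The average derivative in $x'_{jl}$ is $x'_{jl}-\kappa_l\,\partial_la_j'$, where

$$\kappa_l=5\Psi'(a_j')(1+a_j)+10\operatorname{avg}_{i:\,l(i)=l}\ z'_{jl}\cos(\pi y_i/20).$$

All but at most $k/20$ classes have an unsettled fraction of at most $1/5$. For these classes, $\kappa_l\ge10(0.8\cdot0.9-0.2)>5$. Lemma 7 proves (12).

**(C) Embedding in the rank constraint.** Choose disjoint nonempty groups $I_1,\dots,I_r$ as follows.

- In (a), only $I_1=\{1,2\}$ is hard, and the other groups are singletons.
- In (b), all $r$ groups are hard singletons with independent keys.
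- We use (c) only when $n\ge2\max\{r,k\}$. Only $I_1$ is hard, and the other groups are singletons. The size of $I_1$ is the largest multiple of $k$ not exceeding $n-r+1$, so $|I_1|\ge n/4$.

Let $d=r+N(D+k)$. Set $\theta_i^0=\Lambda e_g$ for $i\in I_g$, and $\theta_i^0=0$ for ungrouped clients. For a hard client, define

$$f_i\big(\theta_i^0+(y,y',x)\big)=\bar f_i(x,y)+\tfrac12\|y'\|^2,\qquad y'\in\mathbb R^{r-1}.$$

Every other client has $f_i(\theta)=\frac12\|\theta-\theta_i^0\|^2$ and an exact oracle.

Call a hard group *unfinished at $\Theta$* if $a_N\le1/4$ in the column of its first member. Let $n_u(\Theta)$ count the clients in unfinished groups. With $\mathcal G$ defined using $\bar L$, we claim that for sufficiently large $\Lambda$,

$$n\mathcal G(\Theta)\ge n_u(\Theta)/400\quad\text{for all keys, all shares and all }\Theta\in\mathcal M_r.\tag{13}$$

Suppose that (13) fails along a sequence $\Lambda\to\infty$. Pass to a subsequence on which the keys, shares and unfinished groups are fixed. Necessarily $n_u>0$. Below, $\mathcal O(1)$ means bounded along this sequence.

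Put $E=\Theta-\Theta^0$ and $\lambda=32\bar L$. Then $G=E+\mathcal O(1)$ and $\delta_\lambda(G)=\mathcal O(1)$. By Lemma 5(i), $G^\parallel$ and $E^\parallel$ are $\mathcal O(1)$.

The nonzero singular values of $\Theta-E^\perp$ are those of $\Theta$ together with those of $E^\perp$. Since $\Theta-E^\perp=\Theta^0+E^\parallel$ and $\operatorname{rank}\Theta^0=r$,

$$\min\{s_r(\Theta),\|E^\perp\|_2\}\le s_{r+1}(\Theta-E^\perp)=\mathcal O(1).$$

Lemma 5 also gives

$$\|G^\perp\|_2^2-4\lambda^2s_r(\Theta)^2\le\delta_{2\lambda}(G^\perp)\le2\delta_\lambda(G)+2\|G^\parallel\|^2=\mathcal O(1).$$

Together these bounds show that $E=\mathcal O(1)$. Pass to a subsequence with $E\to E_\infty$.

The matrix $\Theta^0/\Lambda$ is fixed and has rank $r$, and $\Theta/\Lambda$ converges to it. Hence $P\to P_0$ and $Q\to Q_0$. Here $P_0$ projects onto the first $r$ coordinates, while $Q_0$ averages within groups and sets ungrouped columns to zero. The pseudoinverse $(\Theta^0)^\dagger$ is $\mathcal O(1/\Lambda)$, so

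$$E^\perp=-(I-P)\Theta^0(\Theta^0)^\dagger\Theta^0(I-Q)=-(I-P)E(\Theta^0)^\dagger E(I-Q)\longrightarrow0.$$

Thus $(I-P_0)E_\infty(I-Q_0)=0$. In other words, the members of each group have the same $x$ in the limit.

The matrix $G$ is a continuous function of $E$ that does not depend on $\Lambda$, and the condition $a_N\le1/4$ is closed. Lemma 5(i) and (12) now give

$$\liminf2n\mathcal G(\Theta)\ge\lim\big(\|PG\|^2+\|GQ\|^2\big)\ge n_u/100.$$

This contradiction proves (13). Fix such a $\Lambda$.

**(D) Each hard group remains unfinished with probability at least $1/4$.** Fix a hard group. Condition on the algorithm's randomness and on the keys and masks of all other groups. Order the group's queries by round, client and local step, and treat the output as one final query.

We assign each query a *level*. Its *truncated answer* at level $j$ is computed after replacing $\Phi(a_l)$ and $\omega_l$ by zero for all $l\ge j$. Only guides with index at most $j$ then appear. The truncated answer equals the true answer whenever $a_l\le1/8$ for all $l\ge j$.

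Run the algorithm with truncated answers. We prove two statements about this run.

1. The output has level at most $N$ with probability at least $1/2$.
2. For each query and each $l\le N$, the probability that its level is at most $l$ and $a_l>1/8$ is at most $2e^{-D/512}$.

By a union bound and the choice of $D$, these imply that, with probability at least $1/4$, the true and truncated runs coincide and the output has $a_N\le1/8$.

For statement 2 we use Hoeffding's inequality in the following form. If a point depends on $z_l$ only through a fixed set of at most $D/16$ bits, then $\Pr(a_l>1/8)\le e^{-D/512}$.

*Family (a).* Start a counter at $j=1$. Increase it after each round in which the client with $i\equiv j\pmod2$ participates. That client's queries have level $j+1$. The other client's queries, and the output, have level $j$.

Alternate guides vanish. Therefore, while the counter is $j$, answers to the client with $i\equiv j$ involve only $z_1,\dots,z_j$, and answers to the other client involve only $z_1,\dots,z_{j-1}$. Clients do not see each other's answers within a round. A query of level at most $l$ is thus independent of $z_l$, which proves statement 2. The expected number of increases is $pT\le N/16$, so Markov's inequality proves statement 1.

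*Family (b).* Divide time into *blocks*. A block ends with the first round in which some member of the group has participated $m$ times since the block began. The level is the index of the current block. The expected number of completed blocks is at most $pT/m\le N/16$, which proves statement 1.

Condition on the pattern. A bit of $z_l$ affects an answer of level at most $l$ only if its mask equals $1$ during block $l$. This happens with probability at most $Kmq=1/32$, independently for each bit. By Hoeffding's inequality, more than $D/16$ bits are exposed with probability at most $e^{-D/512}$. Conditioning on the masks gives statement 2.

*Family (c).* Define blocks in the same way. Start at level $1$, and increase the level at the end of each block and after each *lucky* query. A query at level $j\le N$ is lucky if either of the following holds:

- Its mask $\beta_0$ equals $1$, and $a_j'>1/4$.
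- Each of $\beta_1,\dots,\beta_k$ has now equaled $1$ at least once among this client's level-$j$ queries.

An unlucky answer at level $j$ receives no contribution from the last term of $\varphi_{ij}$, so it does not involve $z_j$. A lucky query is the last query at its level. Consequently, the event that a query has level at most $l$, and the query point on that event, are determined without $z_l$. This proves statement 2.

Now condition on the pattern and on the history at the start of level $j$. The key $z_j'$ and its shares still have their original law, and the remaining masks are fresh. Each client has at most $Km$ queries left in the block. Consider an auxiliary run for the rest of the block, in which the level stays $j$ and the last term of $\varphi_{ij}$ is deleted. It makes the same queries up to and including the first lucky one.

The probability that some client exposes all $k$ shares is at most $n32^{-k}$. Condition on masks for which no client does so. Any proper subset of a client's shares is uniform regardless of their parity, and shares of different clients are independent given the keys. Every auxiliary query is therefore independent of $z_j'$. By Hoeffding's inequality, it has $a_j'>1/4$ with probability at most $e^{-k/32}\le1/n$.

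The expected number of remaining queries with $\beta_0=1$ is at most $nKmq=n/32$. Thus level $j$ ends with a lucky query with probability at most $n32^{-k}+1/32\le1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $N/2$ levels end this way.

Finally, extend the pattern beyond round $T$, and call a block *short* if it has at most $m/(4p)$ rounds. Since $m\ge k$, a block is short with probability at most

$$n\,e^{(e-1)m/4-m}\le ne^{-m/2}\le1/8.$$

With probability at least $3/4$, fewer than half of the first $\lceil N/2\rceil$ blocks are short. Those $\lceil N/2\rceil$ blocks then last more than $Nm/(16p)\ge T$ rounds, so fewer than $N/2$ blocks are completed. Combining this with the bound on lucky queries proves statement 1.

**Proof of Theorem 3.** For $\varepsilon>0$, replace $f_i(\theta)$ by $\frac{\varepsilon^2\bar L}Lf_i\big(\frac{L\theta}{\varepsilon\bar L}\big)$, and multiply $\Theta^0$ by $\varepsilon\bar L/L$. The losses become $L$-smooth. The covariances are multiplied by $\varepsilon^2$, and so is $\mathcal G$, because $\mathcal M_r$ is a cone.

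Let $\rho$ be the fraction of hard clients. The initial gap is at most $C\rho\varepsilon^2B^2N/L$. Parts (C) and (D) give $\mathbb E\,\mathcal G(\widehat\Theta)\ge\rho\varepsilon^2/1600$ on average over the keys and shares, and hence for some fixed choice of them.

Choose $\varepsilon$ as large as the gap and covariance bounds allow. In (b), it suffices for the noise that $C\varepsilon^2/q\le\sigma^2$, because $D\ge r\sigma^2/\sigma_r^2$. In (c), we require $C\varepsilon^2k^3/q\le\sigma_r^2$. Put $\alpha=L\Delta/(pT)$, and write $m=km'$ in (c). The three families give, respectively,

$$c\alpha,\qquad c\min\Big\{L\Delta,\ \alpha m,\ \frac{r\sigma^2}{nKm}\Big\},\qquad\frac c{k^4}\min\Big\{L\Delta,\ \alpha m',\ \frac{\sigma_r^2}{Km'}\Big\}.$$

Let $v=r\sigma^2/(nK)$ in (b), and $v=\sigma_r^2/K$ in (c). If $v\ge\alpha$, take $m$ or $m'$ equal to $\lfloor\sqrt{v/\alpha}\rfloor$. The corresponding minimum is then at least $\frac12\min\{L\Delta,\sqrt{\alpha v}\}$. If $v<\alpha$, family (a) already gives $c\sqrt{\alpha v}$.

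If $n<2\max\{r,k\}$, then $r\sigma^2/n\ge\sigma_r^2/(2k)$, so (a) and (b) supply the third term as well. Selecting the family with the largest bound, and using $k\le C\log n$, proves the theorem. □

### A.4 Useful Inequalities

**Lemma 5.** *For $\Theta\in\mathcal M_r$ and $\lambda>0$, the following hold.*

*(i) $\frac12\|A^\parallel\|^2\le\max\{\|PA\|^2,\|AQ\|^2\}\le\delta_\lambda(A)\le\|A\|_{(2r)}^2$.*

*(ii) $\delta_{2\lambda}(A+A')\le2\delta_\lambda(A)+2\delta_\lambda(A')$.*

*(iii) If $A=A^\perp$, then $\delta_\lambda(A)=\max_{0\le k\le r}\big\{\|A\|_{(k)}^2-\lambda^2\sum_{j>r-k}s_j(\Theta)^2\big\}$.*

*Proof.* For (i), note that $\|A^\parallel\|^2=\|PA\|^2+\|(I-P)AQ\|^2$. The lower bounds on $\delta_\lambda$ follow by testing $Z=\Theta-PA/\lambda$ and $Z=\Theta-AQ/\lambda$. The upper bound follows from $\langle A,\Theta-Z\rangle\le\|A\|_{(2r)}\|\Theta-Z\|$.

For (ii), the expression maximized on the left is twice the sum of the two expressions maximized on the right.

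For (iii), complete the square and apply the Eckart–Young theorem. Since $\langle\Theta,A\rangle=0$, this gives $\delta_\lambda(A)=\|\lambda\Theta-A\|_{(r)}^2-\lambda^2\|\Theta\|^2$. The nonzero singular values of $\lambda\Theta-A$ are those of $\lambda\Theta$ together with those of $A$. □

**Lemma 6** (Musco & Musco, 2015, Theorems 1 and 12, with accuracy $1/2$)**.** *There is $\ell=\mathcal O(\log n)$ with the following property. Let $A\in\mathbb R^{d\times n}$ have rank at least $r$, and let $\Omega\in\mathbb R^{n\times r}$ be standard Gaussian. With probability at least $1/2$, the range of $(AA^\top)^\ell A\Omega$ contains orthonormal vectors $u_1,\dots,u_r$ such that*

$$\|A^\top u_j\|^2\ge s_j(A)^2-\tfrac12s_{r+1}(A)^2\qquad\text{for all }j\le r.$$

On this event, every orthogonal projector $\Pi$ whose range contains these vectors satisfies $\|\Pi A\|_{(k)}^2\ge\frac12\|A\|_{(k)}^2$ for $k\le r$. If $\operatorname{rank}A<r$, the sketch almost surely spans the range of $A$, and the same conclusion holds.

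**Lemma 7.** *Let $x\in\mathbb R^t$ satisfy $a(x;z)\le1/2$. Put $g_l=x_l-\kappa_l\,\partial_la(x;z)$, where $\kappa_l\ge5$ for all but at most $t/20$ indices. Then $\|g\|^2\ge1/11$.*

*Proof.* Set $u_l=\sqrt t\,z_lx_l$. The fraction of indices with $u_l>1$ is at most $1.5/(1+\tanh1)<6/7$. If $u_l\le1$ and $\kappa_l\ge5$, then

$$\sqrt t\,z_lg_l=u_l-\kappa_l\tanh'(u_l)\le-1,$$

because $\tanh'$ is positive and exceeds $2/5$ on $[-1,1]$. Such indices form a fraction of at least $1/7-1/20>1/11$. □

**Lemma 8.** *Let $\Gamma=\sum_j\gamma_j\varphi_j$, with the weights (10) and smooth functions $\varphi_j$. If $|\varphi_j|$ and $\|\nabla\varphi_j\|$ are at most $B$, then $|\Gamma|\le B$, $|\partial\Gamma/\partial\omega_l|\le2B$ and $\|\nabla\Gamma\|\le CB$. If also $\|\nabla^2\varphi_j\|_2\le B$, then $\|\nabla^2\Gamma\|_2\le CB$.*

*Proof.* Consider independent switches $0,\dots,N$, where switch $l$ is on with probability $\omega_l$. Then $\gamma_j$ is the probability that $j-1$ is the last switch that is on. In particular, $\sum_j\gamma_j\le1$.

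For constants $|c_j|\le1$, the function $u=\sum_jc_j\gamma_j$ is multilinear in $\omega$. Its derivative in $\omega_l$ is $\prod_{t>l}(1-\omega_t)$ times a function of $\omega_1,\dots,\omega_{l-1}$ bounded by $2$. Hence, for $l<l'$,

$$\Big|\frac{\partial u}{\partial\omega_l}\Big|\le2\prod_{t>l}(1-\omega_t),\qquad\Big|\frac{\partial^2u}{\partial\omega_l\,\partial\omega_{l'}}\Big|\le2\prod_{t>l,\ t\ne l'}(1-\omega_t).$$

Since $\Psi\ge0$ and $\Psi''$ is bounded, we have $\Psi'^2\le C\Psi$. Thus $\|\nabla\omega_l\|^2\le C\omega_l$ and $\|\nabla^2\omega_l\|_2\le C$. The $\omega_l$ depend on disjoint blocks of variables, so

$$\|\nabla u\|^2\le C\sum_l\omega_l\prod_{t>l}(1-\omega_t)\le C.$$

The block-diagonal part of $\nabla^2u$ has spectral norm at most $C$. The remaining part has squared Frobenius norm at most

$$C\sum_{l<l'}\omega_l\,\omega_{l'}\prod_{t>l,\ t\ne l'}(1-\omega_t)\le C,$$

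because each summand is the probability that $l$ and $l'$ are the last two switches that are on.

Finally, expand the first and second derivatives of $\Gamma$ along a unit direction by the product rule. Apply the preceding bounds at the given point, with $c_j$ equal to $\varphi_j/B$ or to its directional derivative. The terms in which no weight is differentiated are bounded using $\sum_j\gamma_j\le1$. □
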